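\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\kemp}{k^{\mathrm{emp}}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{A Short Regret Analysis for\\ Correlated Age-of-Information Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A source sends updates to a monitor over one of $K$ correlated channels with unknown success probabilities. Juneja, Fatale and Moharir state that the correlated versions of UCB and Thompson Sampling have Age-of-Information (AoI) regret $\OO(1)+\OO(C\log T)$, where $C$ counts the competitive sub-optimal channels. They also state that one strictly competitive channel forces regret $\Omega(\log T)$.

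We give short proofs of these results that import no bandit theorem. One pathwise inequality handles both policies and both kinds of channel, with no tail bounds on the number of times a channel is used. Our explicit constants differ from the original ones, and we show that the original upper-bound constants are incorrect as printed. We also replace an invalid step that converts channel uses into AoI regret.
\end{abstract}

\section{Introduction}
In millimeter-wave communication, a single obstacle can block several frequency channels at once. The outcome of a transmission on one channel therefore says something about the others. A scheduler can use this to discard poor channels without testing them often.

For monitoring applications, performance is naturally measured by the Age of Information (AoI) \cite{kaul}, the time since the monitor last received an update. Juneja, Fatale and Moharir \cite{jfm} study this metric for a source that picks one of $K$ channels in each slot, when a hidden random state decides which channels work. The goal is to keep small the \emph{AoI regret}, which is the expected cumulative age in excess of that obtained by always using the best channel.

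Their upper bounds combine four estimates from \cite{gupta}, covering two policies and two kinds of arm, with a lemma from \cite{fatale} that converts sub-optimal pulls into age. Most of the proof thus lies in those two papers. Here we give a complete and direct argument.

\subsection{Our Contributions}
\textit{Lower bound on AoI regret:} We derive the $\Omega(\log T)$ bound, for any number of arms, from a one-step recursion for the expected age and a change of measure.

\textit{One proof for both policies:} We prove the $\OO(1)+\OO(C\log T)$ bound for Correlated UCB (CUCB) and Correlated Thompson Sampling (CTS). The simplification is to count all atypical slots, over the infinite horizon, in one random variable $B$. On every sample path, at most $B+\OO(\log t)$ of the first $t$ pulls are sub-optimal. So the optimal arm holds half of all pulls after a time linear in $B$, and from then on it excludes the non-competitive arms in every typical slot. Only the mean of $B$ is needed.

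\textit{Corrections:} We show that the explicit upper bounds printed in \cite{jfm} are false, as is the conversion lemma in the generality stated there. We prove a valid conversion for all policies that depend only on success and failure counts. It costs a factor that depends only on the success probability of the best channel.

\subsection{Related Work}
Correlated bandits and the two policies are due to Gupta et al.\ \cite{latent,gupta}. They obtain bounded regret from the fact that the optimal arm is soon pulled a constant fraction of the time, an idea also found in \cite{lm}. They establish this fact by proving, for each policy, a summable bound on the probability that a sub-optimal arm has $t/K$ pulls at time $t$. Our pathwise inequality removes that stage. We keep the counting argument of Auer et al.\ \cite{auer} and the odds comparison of Agrawal and Goyal \cite{ag}, and prove both in the form we need.

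AoI regret with unknown channels is analyzed in \cite{fatale} by rearranging the schedule. Wang et al.\ \cite{wang} use a recursion for the age gap, close to our Lemma~\ref{lem:age}, to treat arbitrary policies at the price of a factor $\log T$. Lemma~\ref{lem:run} avoids this factor by applying the pair-swapping symmetrization of \cite{vc} at dyadic scales. Our lower bound follows the classical method of \cite{lr,bh}, with a perturbation of the kind used in \cite{gupta,jfm}.

\section{Setting}
\subsection{Correlated Bandit Model}
There are $K\ge2$ arms, one for each channel. The hidden states $X_1,X_2,\ldots$ are i.i.d.\ copies of a random variable $X$ with unknown law. In slot $t$ the policy pulls an arm $k_t$ and observes $r_t=Y_{k_t}(X_t)$, where the $\{0,1\}$-valued functions $Y_k$ are known. Reward $1$ means success. Only one reward is seen per slot, so we may equivalently read the successive rewards of each arm from its own independent i.i.d.\ sequence.

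Let $P_k$ be the law of $Y_k(X)$ and $\mu_k$ its mean. The optimal arm $k^*$ is unique and has mean $\mu^*$. Write $\Delta_k=\mu^*-\mu_k$ and $\mu_{\min}=\min_k\mu_k$. Let $n_k(t)$ be the number of pulls of arm $k$ before slot $t$, and $\hat\mu_k(t)$ their average reward, taken to be $0$ if there are none. Let $N(T)$ be the number of sub-optimal pulls in slots $1,\ldots,T$.

\begin{definition}[Pseudo rewards \cite{gupta}]
Set
\[
s_{k,\ell}(r)=\max_{x:Y_\ell(x)=r}Y_k(x),\qquad
\phi_{k,\ell}=\mu_\ell\, s_{k,\ell}(1)+(1-\mu_\ell)\,s_{k,\ell}(0),
\]
where an empty maximum is $0$. A sub-optimal arm $k$ is \emph{competitive} if $\phi_{k,k^*}\ge\mu^*$, \emph{strictly competitive} if $\phi_{k,k^*}>\mu^*$, and \emph{non-competitive} if $\phi_{k,k^*}<\mu^*$.
\end{definition}

Let $\mathcal C$ be the set of competitive sub-optimal arms and $C=|\mathcal C|$. Let $\delta\in(0,1]$ be the smallest of the gaps $\Delta_k$, $k\ne k^*$, and the pseudo gaps $\mu^*-\phi_{k,k^*}$ of the non-competitive arms. The empirical pseudo reward $\hat\phi_{k,\ell}$ is obtained from $\phi_{k,\ell}$ by replacing $\mu_\ell$ with $\hat\mu_\ell$. Directly from the definitions,
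\begin{equation}\label{eq:phi}
\phi_{k,\ell}\ge\mu_k,\qquad
|\hat\phi_{k,\ell}-\phi_{k,\ell}|\le|\hat\mu_\ell-\mu_\ell|.
\end{equation}

\subsection{The AoI Regret Metric}
\begin{definition}[AoI and AoI regret]
The age satisfies $a(t+1)=1+(1-r_t)a(t)$. The AoI regret of a policy $\rho$ is
\[
R_\rho(T)=\sum_{t=1}^T\E[a(t)]-\frac{T}{\mu^*}.
\]
\end{definition}
The benchmark $T/\mu^*$ of \cite{jfm} is that of an oracle in steady state. Accordingly, $a(1)\ge1$ has mean $1/\mu^*$ and is independent of the later channel states and of the policy's randomization.

\section{Main Results and Discussion}
We state the lower bound and the two upper bounds, and then compare them with the statements in \cite{jfm}.

\subsection{Lower Bound for Correlated Bandit Instances}
\begin{definition}[$\alpha$-consistency]
For $\alpha\in(0,1)$, a policy is $\alpha$-consistent on an instance, with constant $M$, if $\E[n_k(t+1)]\le Mt^\alpha$ for all $t$ and all sub-optimal arms $k$.
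\end{definition}

An \emph{alternative} to an instance is another law for $X$, with reward laws $P'_j$, such that $k^*$ is sub-optimal, $P'_{k^*}=P_{k^*}$, and all KL divergences $\mathrm D(P_j,P'_j)$ are finite.

\begin{theorem}[Lower bound]\label{thm:lower}
Every policy has $R_\rho(T)\ge0$. For each strictly competitive arm $k$, there is an alternative in which $k$ has mean above $\mu^*$. If $\rho$ is $\alpha$-consistent with constant $M$ on the instance and on an alternative, then
\[
R_\rho(T)\ge\frac{\gamma\big((1-\alpha)\log T-\log(2KM)\big)-1}{\mu^*},
\qquad
\gamma=\min_{j\ne k^*}\frac{\Delta_j}{\mathrm D(P_j,P'_j)}\in(0,\infty).
\]
\end{theorem}

\subsection{Upper Bound for Correlated Bandit Instances}
Both policies first select a set of candidate arms. In slot $t$, let
\[
\mathcal S_t=\{\ell:n_\ell(t)\ge(t-1)/K\},\qquad
\kemp=\arg\max_{\ell\in\mathcal S_t}\hat\mu_\ell,\qquad
\mathcal A_t=\{\kemp\}\cup\Big\{k:\min_{\ell\in\mathcal S_t}\hat\phi_{k,\ell}\ge\hat\mu_{\kemp}\Big\}.
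\]
They pull the arm of $\mathcal A_t$ with the largest index $\theta_k$, where
\[
\theta_k=\hat\mu_k+\sqrt{\frac{2\log t}{n_k}}\quad\text{(CUCB)},
\qquad
\theta_k=\hat\mu_k+Z_k(t)\sqrt{\frac{\beta}{n_k+1}}\quad\text{(CTS)}.
\]
Here the $Z_k(t)$ are independent standard Gaussians and $\beta>1$. This is the Gaussian version of CTS from \cite{gupta}, which is the subject of Theorem~3 of \cite{jfm}. CUCB begins by pulling each arm once. Ties are broken in a fixed order.

For constants $b$ and $B_0$, define
\[
\kappa=\frac{80}{\mu^*}\log\frac{500}{\mu^*},\qquad
H=\sum_{k\ne k^*}\frac{4b}{\Delta_k^2},\qquad
U(T)=5B_0+4H\log(4H)+\sum_{k\in\mathcal C}\Big(1+\frac{4b\log T}{\Delta_k^2}\Big).
\]

\begin{theorem}[Upper bound under CUCB]\label{thm:ucb}
Suppose $\mu_{\min}>0$. With $b=2$ and $B_0=9K^2/\delta^2$, CUCB satisfies, for all $T\ge1$,
\begin{equation}\label{eq:main}
R_\rho(T)\le\frac{1-\mu^*}{\mu^*\mu_{\min}}
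+\kappa\Big(\frac1{\mu_{\min}}-\frac1{\mu^*}\Big)\big(1+U(T)\big)
=\OO(1)+\OO(C\log T).
\end{equation}
Also, $R_\rho(T)\le(1/\mu_{\min}-1/\mu^*)T$ for all $T$.
\end{theorem}

\begin{theorem}[Upper bound under CTS]\label{thm:ts}
Suppose $\mu_{\min}>0$. For every $\beta>1$, both bounds of Theorem~\ref{thm:ucb} hold for CTS, with $b=4\beta$ and $B_0=(9K^2+2300\beta)/\delta^2$.
\end{theorem}

\subsection{Discussion of Implications}
Both policies have bounded AoI regret when $C=0$, and regret $\Theta(\log T)$ when some arm is strictly competitive, provided they are consistent on an alternative. Lemma~\ref{lem:pulls} gives that consistency whenever the alternative has a unique optimal arm. The condition $\mu_{\min}>0$ is also needed for the bounds of \cite{jfm} to be finite.

Theorem~\ref{thm:lower} contains Theorem~1 of \cite{jfm}. Enlarging $M$ to $KMe^{1/\gamma}/2$ turns our numerator into $\gamma((1-\alpha)\log T-\log(4M))$. If only the law of arm $k$ changes, as when $K=2$, then $\gamma=\Delta_k/\mathrm D(P_k,P'_k)$. In general, $\gamma$ takes this form once the mean of $P'_k$ is moved far enough toward $1$, and \cite{jfm} leaves the choice of $P'_k$ free. One may then maximize over the strictly competitive arms.

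The constants in the upper bounds of \cite{jfm} cannot be kept, for three reasons. To see them, let $X$ consist of two independent bits with means $1/2$ and $1/2-\Delta$, where $\Delta=10^{-3}$, and let $Y_k$ be the $k$th bit. Arm $2$ is strictly competitive.

\textit{1) An extra factor $\Delta_k$.} Theorems~2 and~3 of \cite{jfm} multiply each pull count by both $\Delta_k$ and $1/\mu_{\min}-1/\mu^*$. Here they give $\limsup R_\rho(T)/\log T\le18/(\mu^*\mu_{\min})<73$. Consider the alternative in which the second bit has mean $1/2+\Delta$. Its divergence is $2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le10\Delta^2$. By Lemma~\ref{lem:pulls}, both policies are $\alpha$-consistent on both instances for every $\alpha$. Theorem~\ref{thm:lower} then gives $\liminf R_\rho(T)/\log T\ge1/(5\Delta)=200$. So both printed inequalities are false.

\textit{2) Dependence on $\beta$.} The coefficient of $\log T$ printed for CTS does not involve $\beta$. Let $T$ be large. In any slot $t\in(T/2,T]$ with $n_2(t)+1\le\beta\log T$, CTS pulls arm $2$ if $Z_1(t)\le0$ and $Z_2(t)>\sqrt{\log T}$. These Gaussian events are independent and have probability $T^{-1/2-o(1)}$. Hence $N(T)\ge\beta\log T-1$ with probability tending to $1$. By Lemma~\ref{lem:age}, the coefficient must grow at least linearly in $\beta$.

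\textit{3) Dependence between the age and the chosen arm.} Lemma~4 of \cite{jfm} asserts that $\mu^*R_\rho(T)\le\Delta\,\E[N(T)]/\mu_{\min}+\OO(1)$ in our example. Consider the policy that pulls arm $2$ exactly when the failures of arm $1$ exceed its successes by $2(n_2+1)$. A symmetric random walk reaches every level, so $\E[N(T)]\to\infty$. Each pull of arm $2$ follows two consecutive failures and so occurs at age at least $3$. Identity \eqref{eq:age} below gives $\mu^*R_\rho(T)\ge3\Delta\,\E[N(T)]-\OO(1)$, although $1/\mu_{\min}<2.01$. A general conversion lemma therefore needs a factor greater than $1$, which is the role of $\kappa$.

If the extra factors $\Delta_k$ are deleted from the CUCB bound of \cite{jfm}, our coefficient of $\log T$ is $\kappa$ times the resulting one. For CTS the ratio is $8\beta\kappa/9$. We do not prove these amended constants, and by the third point the argument of \cite{jfm} does not establish them either. We have not optimized $\kappa$.

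\section{Proofs}
\subsection{Proof of Theorem \ref{thm:lower}}
\begin{lemma}[Age recursion]\label{lem:age}
For every policy,
\begin{equation}\label{eq:age}
\mu^*R_\rho(T)=\sum_{t=1}^T\big(1-(1-\mu^*)^{T-t}\big)\,\E[\Delta_{k_t}a(t)].
\end{equation}
In particular, $R_\rho(T)\ge0$ and $\mu^*R_\rho(T)\ge\sum_j\Delta_j\E[n_j(T+1)]-1$.
\end{lemma}
\begin{proof}
We have $\E[a(t+1)]=1+\E[(1-\mu_{k_t})a(t)]$. Thus $e_t=\E[a(t)]-1/\mu^*$ satisfies $e_1=0$ and
\[
e_{t+1}=(1-\mu^*)e_t+\E[\Delta_{k_t}a(t)].
\]
Solving and summing gives \eqref{eq:age}. For the last claim, use $a(t)\ge1$, and note that $\sum_t(1-\mu^*)^{T-t}\Delta_{k_t}\le1$ because $\Delta_{k_t}\le\mu^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $k$ be strictly competitive. For each value $r$ of $Y_{k^*}$, choose a state $x_r$ with $Y_{k^*}(x_r)=r$ and $Y_k(x_r)=s_{k,k^*}(r)$. With probability $\lambda<1$, replace $X$ by $x_{Y_{k^*}(X)}$. This preserves $P_{k^*}$, and the divergences are finite because $P'_j\ge(1-\lambda)P_j$. Arm $k$ now has mean $(1-\lambda)\mu_k+\lambda\phi_{k,k^*}$, which exceeds $\mu^*$ for $\lambda$ near $1$.

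Now fix any alternative and write $\E'$ for expectation under it. The log-likelihood ratio of the first $T$ slots is $\Lambda=\sum_{t\le T}\log\big(P_{k_t}(r_t)/P'_{k_t}(r_t)\big)$, and $\E[e^{-\Lambda}]\le1$. By consistency and a change of measure,
\[
KMT^{\alpha-1}\ge\E\Big[\frac{N(T)}T\Big]+\E'\Big[1-\frac{N(T)}T\Big]
\ge\E[\min(1,e^{-\Lambda})]\ge\tfrac12e^{-\E[\Lambda]}.
\]
The last step follows from $\log\min(1,e^{-\Lambda})\ge-\Lambda-\log(1+e^{-\Lambda})$ and two uses of Jensen's inequality. Therefore
\[
(1-\alpha)\log T-\log(2KM)\le\E[\Lambda]
=\sum_j\mathrm D(P_j,P'_j)\,\E[n_j(T+1)]
\le\frac1\gamma\sum_j\Delta_j\E[n_j(T+1)].
\]
Lemma~\ref{lem:age} completes the proof.
\end{proof}

\subsection{Proof of Theorems \ref{thm:ucb} and \ref{thm:ts}}
We use three standard tail bounds, valid for $x>0$. The standard Gaussian distribution function satisfies $\Phi(-x)\le\frac12e^{-x^2/2}$. A sum of at most $V$ independent fair signs exceeds $x$ with probability at most $e^{-x^2/(2V)}$ \cite{hoeffding}. Finally, the running means $\bar r_n$ of i.i.d.\ Bernoulli$(\mu)$ variables satisfy, for either sign and any $m>0$,
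\begin{equation}\label{eq:hoeff}
\PP\big(\exists\, n\ge m:\ \pm(\bar r_n-\mu)\ge x\big)\le e^{-2mx^2}.
\end{equation}
This is the maximal inequality applied to Hoeffding's supermartingale $\exp(\pm4xn(\bar r_n-\mu)-2nx^2)$.

Call a slot $t$ \emph{good} if $t>K$ and all of the following hold:
\begin{itemize}
\item[(a)] $|\hat\mu_\ell-\mu_\ell|<\delta/2$ for every $\ell\in\mathcal S_t$;
\item[(b)] $\hat\mu_{k_t}\le\mu_{k_t}+\delta/4$;
\item[(c)] $\theta_{k_t}\le\hat\mu_{k_t}+\sqrt{b\log t/n_{k_t}}$, where the right side is infinite if $n_{k_t}=0$;
\item[(d)] if $k^*\in\mathcal A_t$, then $\theta_{k_t}>\mu^*-\delta/4$.
\end{itemize}
Let $B$ be the number of slots, over the infinite horizon, that are not good.

\begin{lemma}[Few slots are bad]\label{lem:bad}
Under either policy, $\E[B]\le B_0$.
\end{lemma}
\begin{proof}
We bound the expected number of violations of each condition in the slots $t>K$.

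For (a), inequality \eqref{eq:hoeff} gives at most $\sum_{t\ge2}2Ke^{-(t-1)\delta^2/(2K)}\le4K^2/\delta^2$. For (b), each pair $(k_t,n_{k_t})$ occurs at most once, which gives at most $K\sum_{n\ge1}e^{-n\delta^2/8}\le8K/\delta^2$.

Under CUCB, (c) always holds. A violation of (d) forces $\theta_{k^*}\le\mu^*$. By a union bound over $n_{k^*}$, this has probability at most $t\cdot t^{-4}$, and these probabilities sum to at most $1$. Hence
\[
\E[B]\le K+4K^2/\delta^2+8K/\delta^2+1\le9K^2/\delta^2.
\]

Under CTS, a violation of (c) forces $Z_k(t)>2\sqrt{\log t}$ for some $k$, which contributes at most $\sum_{t>K}Kt^{-2}\le1$. It remains to show that (d) contributes at most $2300\beta/\delta^2$.

Let $\bar r_n$ be the mean of the first $n$ rewards of $k^*$, with $\bar r_0=0$, and set
\[
w_n=(\mu^*-\bar r_n)\sqrt{\frac{n+1}\beta},\qquad
v_n=\frac\delta4\sqrt{\frac{n+1}\beta},\qquad
h(z)=\frac{\Phi(z)}{\Phi(-z)}.
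\]
Condition on a past in which $k^*\in\mathcal A_t$ and $n_{k^*}(t)=n$. Then $\theta_{k^*}>\mu^*-\delta/4$ with probability $p=\Phi(v_n-w_n)$. Let $q$ be the probability that no other index in $\mathcal A_t$ exceeds this level. Condition (d) fails with probability $(1-p)q$, while $k^*$ is pulled with probability at least $pq$. The first probability is thus at most $h(w_n-v_n)$ times the second. Since $k^*$ is pulled at most once for each $n$, the expected number of violations is at most $\sum_{n\ge0}\E[h(w_n-v_n)]$.

The Gaussian tail bound gives $(\log h)'(z)=\Phi'(z)/(\Phi(z)\Phi(-z))\ge\sqrt{2/\pi}$. Also, with $z_+=\max(z,0)$,
\[
h(z)\le\frac1{\Phi(-z_+)}\le\frac1{\Phi'(z_++1)}\le\sqrt{2\pi}\,e^{3/2}\,e^{3z_+^2/4}.
\]
We have $w_0\le1$, and $\PP(w_n\ge x)\le e^{-x^2}$ for $n\ge1$ by \eqref{eq:hoeff}. In both cases $\E[e^{3(w_n)_+^2/4}]\le4$, so $\E[h(w_n)]\le45$. Consequently,
\[
\sum_{n\ge0}\E[h(w_n-v_n)]\le45\sum_{n\ge0}e^{-\sqrt{2/\pi}\,v_n}
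\le45\int_0^\infty e^{-\delta\sqrt{x/(8\pi\beta)}}\,dx
=\frac{720\pi\beta}{\delta^2}\le\frac{2300\beta}{\delta^2}.\qedhere
\]
\end{proof}

\begin{lemma}[Sub-optimal pulls]\label{lem:pulls}
Under either policy, $\E[N(T)]\le U(T)$.
\end{lemma}
\begin{proof}
Consider a good slot $t$. By (a), every sub-optimal arm in $\mathcal S_t$ has empirical mean below $\mu^*-\delta/2$. We apply \eqref{eq:phi} in two cases.
\begin{itemize}
\item If $k^*\notin\mathcal S_t$, then $\hat\phi_{k^*,\ell}>\mu^*-\delta/2>\hat\mu_{\kemp}$ for all $\ell\in\mathcal S_t$.
\item If $k^*\in\mathcal S_t$, then $k^*=\kemp$. Moreover, every non-competitive arm $k$ is excluded from $\mathcal A_t$, because $\hat\phi_{k,k^*}<\mu^*-\delta/2<\hat\mu_{k^*}$.
\end{itemize}
In both cases $k^*\in\mathcal A_t$. If $k_t=k\ne k^*$, conditions (b)--(d) now give $\Delta_k/2<\sqrt{b\log t/n_k}$, that is, $n_k<4b\log t/\Delta_k^2$. So arm $k$ is pulled in at most $1+4b\log t/\Delta_k^2$ good slots up to any time $t$.

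Summing over the arms and using $1+\log x\le x$ at $x=t/(4H)$, we obtain, for all $t\ge1$,
\begin{equation}\label{eq:path}
N(t)\le B+H(1+\log t)\le B+H\log(4H)+t/4.
\end{equation}
Put $\tau=4B+4H\log(4H)$. For $t\ge\tau$, inequality \eqref{eq:path} gives $N(t)\le t/2$, and hence $k^*\in\mathcal S_{t+1}$. By the second case above, at most $\tau$ good slots use a non-competitive arm. Therefore, on every sample path,
\[
N(T)\le B+\tau+\sum_{k\in\mathcal C}\Big(1+\frac{4b\log T}{\Delta_k^2}\Big).
\]
Take expectations and apply Lemma~\ref{lem:bad}.
\end{proof}

To pass from pulls to age, we must rule out that sub-optimal pulls typically follow long runs of failures. They cannot, because the policies do not see the order of past rewards.

\begin{lemma}[The final run of failures]\label{lem:run}
Let $\xi_1,\xi_2,\ldots$ be i.i.d.\ Bernoulli$(\mu^*)$ with partial sums $S_n$. For fixed sets $\Gamma_n$, suppose that $\sigma=\min\{n\ge0:S_n\in\Gamma_n\}$ is finite. Let $L$ be the number of consecutive zeros at the end of $\xi_1,\ldots,\xi_\sigma$. Then $\E[L+1]\le\kappa$.
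\end{lemma}
\begin{proof}
Extend the i.i.d.\ sequence to all integer indices, and let $f(n,d)$ be the mean of the $d$ terms ending at $\xi_n$. We first show that, for integers $d\ge1$ and real $x>0$,
\begin{equation}\label{eq:swap}
\PP\Big(\sqrt{f(\sigma,2d)}-\sqrt{f(\sigma,d)}>x\Big)\le4d\,e^{-dx^2}.
\end{equation}
Let $F_n$ be the same event with $\sigma$ replaced by a fixed $n\ge0$. In the window of $2d$ terms ending at $\xi_n$, pair each term of the older half with the term $d$ places later. Condition on the $d$ pair sums and on all terms before the window. This fixes the number $V$ of ones in the window. The sum of the older half minus that of the newer half is then a sum of at most $V$ independent fair signs. On $F_n$ we have $V>0$, and this difference equals $2d\,(f(n,2d)-f(n,d))>x\sqrt{2dV}$. So $F_n$ has conditional probability at most $e^{-dx^2}$.

For $n\ge2d$ let $G_n=\{\sigma>n-2d,\ S_n\in\Gamma_n\}$, and for $0\le n<2d$ let $G_n$ be the sure event. Then $G_n$ contains $\{\sigma=n\}$ and is determined by the conditioning. At most $4d$ of the $G_n$ occur, since each requires $n<2d$ or $\sigma\le n<\sigma+2d$. Thus $\sum_n\PP(F_n\cap G_n)\le4d\,e^{-dx^2}$, which proves \eqref{eq:swap}.

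If $L\ge m\ge1$, then $f(\sigma,m)=0$, whereas $f(\sigma,2^im)\to\mu^*$ almost surely by the strong law. Put $x_i=\sqrt{\mu^*(i+1)2^{-i}/40}$. By Cauchy--Schwarz,
\[
\sum_{i\ge0}x_i\le\sqrt{\mu^*/40}\,(1-2^{-1/2})^{-3/2}<\sqrt{\mu^*}.
\]
So the event in \eqref{eq:swap} occurs with $d=2^im$ and $x=x_i$ for some $i\ge0$. With $z=e^{-\mu^*m/40}$, it follows that
\[
\PP(L\ge m)\le\min\Big\{1,\ 4m\sum_{i\ge0}2^iz^{i+1}\Big\}
\le6mz\le\frac{480}{e\mu^*}\,e^{-\mu^*m/80}.
\]
The middle inequality is trivial for $z>1/6$, and otherwise follows by summing the series. Integrating the smaller of $1$ and the last bound over $m>0$ gives $\E[L]\le\frac{80}{\mu^*}\log\frac{480}{\mu^*}\le\kappa-1$.
\end{proof}

\begin{lemma}[From pulls to age]\label{lem:convert}
Suppose $\mu_{\min}>0$, and that $k_t$ is a function of the success and failure counts of the arms and of external randomness independent of the rewards. Then
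\[
R_\rho(T)\le\frac{1-\mu^*}{\mu^*\mu_{\min}}
+\kappa\Big(\frac1{\mu_{\min}}-\frac1{\mu^*}\Big)\big(1+\E[N(T)]\big).
\]
\end{lemma}
\begin{proof}
By conditioning on the external randomness, we may assume that the policy is deterministic. Let $t_1<t_2<\cdots$ be the slots with sub-optimal pulls, with $t_0=0$ and $t_j=\infty$ if there is no $j$th one. Let $L_j$ be the number of consecutive failed pulls of $k^*$ immediately before $t_j$. Let $W(s)$ be the number of slots from $s$ up to and including the next success. Given the past, $W(s)$ has mean at most $1/\mu_{\min}$.

The age $a(t)$ is the number of $s\in\{1,\ldots,t\}$ such that slots $s,\ldots,t-1$ all fail, plus $a(1)-1$ if there has been no success yet. When $k_t\ne k^*$, charge each such pair $(s,t)$ to the first $t_j\ge s$. For a given $j$ there are at most $L_j+1$ choices of $s$ and $W(t_j)$ choices of $t$. Hence
\begin{equation}\label{eq:pairs}
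\sum_{t\le T}a(t)\ind\{k_t\ne k^*\}\le(a(1)-1)W(1)+\sum_{j\ge1:\,t_j\le T}(L_j+1)W(t_j).
\end{equation}

Condition on the history through slot $t_{j-1}<T$. After $n$ further pulls of $k^*$, the decision to leave $k^*$ depends only on $n$ and the number of successes among those pulls. So Lemma~\ref{lem:run} applies, with stopping forced at $n=T-t_{j-1}-1$, and gives
\[
\E\big[(L_j+1)\ind\{t_j\le T\}\big]\le\kappa\,\PP(t_{j-1}<T).
\]
The probabilities on the right sum to at most $1+\E[N(T)]$. Since $t_j$ and $L_j$ are known before the outcome of slot $t_j$, the right side of \eqref{eq:pairs} has mean at most
\[
\frac1{\mu_{\min}}\Big(\frac{1-\mu^*}{\mu^*}+\kappa\big(1+\E[N(T)]\big)\Big).
\]
By \eqref{eq:age}, $R_\rho(T)$ is at most $(\mu^*-\mu_{\min})/\mu^*$ times this quantity. Bounding that ratio by $1$ in the first term proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:ucb} and \ref{thm:ts}]
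The counts determine $t$, $n_k$, $\hat\mu_k$ and $\hat\phi_{k,\ell}$, so Lemma~\ref{lem:convert} applies to both policies. Together with Lemma~\ref{lem:pulls}, it gives \eqref{eq:main}. Finally, $\E[a(t+1)]\le1+(1-\mu_{\min})\E[a(t)]$ gives $\E[a(t)]\le1/\mu_{\min}$ by induction, which yields the linear bound.
\end{proof}

\section{Conclusions and Future Work}
The $\OO(1)+\OO(C\log T)$ pull counts of CUCB and CTS follow from the first moment of the number of bad slots and the pathwise inequality \eqref{eq:path}. They carry over to AoI regret because the policies depend on past rewards only through counts. This conversion also applies to ordinary UCB and Thompson Sampling.

Two questions remain. The first is the best value of $\kappa$, both in Lemma~\ref{lem:convert} and for these two policies in particular. The second concerns CTS with Beta priors, for which only an analogue of Lemma~\ref{lem:bad} is missing.

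\end{document}
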